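# The probability of zero duality gap in mixed integer fourth-order minimization with fixed cost terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how likely the canonical dual of a mixed-integer double-well problem with fixed costs is to have no duality gap, when the linear term is random and the matrices are arbitrary. The probability is bounded from both sides by one explicit convex program, with constants independent of the dimension and of the data. When the spectrum of the couplings is spread out, we obtain the exact limit, which depends only on the entropy of the coupling matrix. Both results contain the Shor relaxation of Boolean quadratic programming as a special case. We also show that the canonical dual almost never certifies a solution with a variable switched off, and that in the quadratic case a stronger dual removes this defect.

**Keywords** Canonical duality · Fixed costs · Semidefinite relaxation · Exactness threshold · Poisson limit

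**Mathematics Subject Classification** 90C11, 90C22, 90C46, 60B20

## 1 Introduction

We consider the problem

$$
(\mathcal P_b):\quad \min\Big\{P(x,v)=\tfrac12x^TAx-c^Tx+\tfrac12\big(\tfrac12x^TBx-\alpha\big)^2-f^Tv\ \Big|\ -v\le x\le v,\ v\in\{0,1\}^n\Big\},
$$

where $A$ is symmetric, $B\succeq0$ and $\alpha>0$. We call $c$ the *load*. Except in Section 6 we assume $f_i<0$ for all $i$, so that switching on a variable has a positive price.

Fixed charges are a classical subject in integer programming [1]. Canonical duality was applied to 0–1 quadratic programs in [2], to fixed cost quadratic programs in [3], and to $(\mathcal P_b)$ by Jin and Gao [4]. The method solves the primal problem whenever a concave dual function has a critical point at which a certain matrix is positive definite. Its reach therefore depends on how often such a point exists. Gao [5] has conjectured that it exists once the load is large enough, and the examples in [4], drawn at random, all succeed.

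Deterministic sufficient conditions for Boolean problems were given by Beck and Teboulle [6]. Cifuentes, Harris and Sturmfels [7] describe the exact region of a semidefinite relaxation through spectrahedra. Probabilistic exactness is known for planted models [8], for random quadratic programs with few constraints [9, 10] and for random standard quadratic programs [11]. In those models the matrices are random. Hübner [12] bounds the probability of zero gap for separable problems. Fattahi and Gómez [13] keep the matrix fixed and randomize the linear term, as we do, and construct a convexification for banded positive definite matrices. We know of no earlier two-sided estimate for an arbitrary coupling matrix.

In this paper the $c_i$ are independent, with a common even log-concave density whose value at zero is $1/(2h)$. Gaussian, uniform and Laplace loads are included. Let $p(h)$ be the probability of zero duality gap. For a symmetric matrix $H$, let $H^\circ$ be its off-diagonal part, and define

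$$
\mathcal F(H)=\sum_iH_{ii}^++\inf_{\mathrm{Diag}(\delta)+H^\circ\succ0}\Big\{\sum_i\frac1{e^{1/\delta_i}-1}+\operatorname{tr}\big[H^\circ(\mathrm{Diag}(\delta)+H^\circ)^{-1}H^\circ\big]\Big\}.\tag{1}
$$

This is a convex program in $n$ variables. Our results are simplest to state for diagonal $B$, with $H=A+(\frac12\operatorname{tr}B-\alpha)B-2\,\mathrm{Diag}(f)$. Theorem 5 gives an absolute constant $C$ such that, for $h\ge C\|H^\circ\|$,

$$
1-C\,\mathcal F\Big(\frac{2H}h\Big)\ \le\ p(h)\ \le\ \exp\Big(-\frac14\mathcal F\Big(\frac H{16h}\Big)\Big).
$$

Thus $\mathcal F$ locates the load level asked for in Gao's conjecture, instance by instance. If the spectrum of $H^\circ$ is spread out and the positive part of the diagonal is negligible, Theorem 7 gives

$$
p(h)=\exp\Big(-\sum_{i\ne j}\frac{H_{ij}^2}{h^2}\log\frac h{|H_{ij}|}\Big)+o(1)
$$

throughout the transition. Both theorems are proved for general $B$. When $B=0$ and all $H_{ii}\le0$, the event in question is the exactness of the Shor relaxation of $\min\{\frac12x^TAx-c^Tx: x\in\{\pm1\}^n\}$.

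Section 2 reduces the question to the positivity of a matrix with a random diagonal, and Section 3 estimates the probability of that event. The existence criteria are proved in Section 4 and the limit law in Section 5. Section 6 treats the stronger dual, Section 7 gives examples, and Section 8 concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The letter $C$ denotes absolute constants.

## 2 Canonical dual problem

After the multiplier of $v\circ v=v$ is eliminated, the dual function of [4] is

$$
\Pi(\varsigma,\sigma)=\inf_{z\in\mathbb R^n}\{\tfrac12z^TGz-c^Tz\}-\sum_i(f_i+\sigma_i)^+-\tfrac12\varsigma^2-\alpha\varsigma,\qquad G=A+\varsigma B+2\,\mathrm{Diag}(\sigma).
$$

We maximize it over $\varsigma\ge-\alpha$, $\sigma\ge0$, $G\succeq0$. The maximum is attained, because $\Pi$ is upper semicontinuous and its first term is nonpositive. Requiring $G\succ0$, as in [4], gives the same supremum, since raising every $\sigma_i$ by $\varepsilon$ lowers $\Pi$ by at most $n\varepsilon$.

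For $x\in\{\pm1\}^n$ put

$$
H_x=A+(\tfrac12x^TBx-\alpha)B-2\,\mathrm{Diag}(f),\qquad \mu=\mu(x)=x\circ H_x^\circ x .
$$

We shall also use

$$
N=B^\circ,\qquad M=A^\circ+(\tfrac12\operatorname{tr}B-\alpha)N,\qquad Y=\tfrac12x^TNx,\qquad V=x^TMx .
$$

Then $H_x^\circ=M+YN$ and $\sum_i\mu_i=V+2Y^2$. For a symmetric $H$ let

$$
S(H)=\{d\in\mathbb R^n:\ d_i\ge H_{ii}\text{ for all }i,\ \ \mathrm{Diag}(d)+H^\circ\succeq0\}.
$$

This set is convex, lies in $[0,\infty)^n$, and is preserved when a coordinate is increased.

**Theorem 1.** *For $c$ outside a finite union of hyperplanes, the duality gap is zero if and only if $x\circ c-\mu(x)\in S(H_x)$ for some $x\in\{\pm1\}^n$. In that case $x$ is unique, and $(x,\mathbf 1)$ is the only global minimizer.*

*Proof.* Let $\xi=\frac12x^TBx-\alpha$. For primal and dual feasible points,

$$
\begin{aligned}
P(x,v)-\Pi(\varsigma,\sigma)={}&\Big[\tfrac12x^TGx-c^Tx-\inf_z\{\tfrac12z^TGz-c^Tz\}\Big]+\tfrac12(\xi-\varsigma)^2\\
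&+\sum_i\sigma_i(v_i-x_i^2)+\sum_i\big[(f_i+\sigma_i)^+-(f_i+\sigma_i)v_i\big].
\end{aligned}
$$

All terms are nonnegative. Suppose they vanish. Then $Gx=c$ and $\varsigma=\xi$. If $v_i=1$, then $\sigma_i\ge-f_i>0$, and hence $x_i^2=1$. So $x\in\{0,\pm1\}^n$.

A zero coordinate would force $c_i=((A+\xi B)x)_i$, and we exclude these finitely many hyperplanes. Thus $x\in\{\pm1\}^n$ and $G=H_x+2\,\mathrm{Diag}(\sigma+f)$. The diagonal $d$ of $G$ belongs to $S(H_x)$, and $Gx=c$ says that $d=x\circ c-\mu(x)$.

Conversely, such a $d$ defines multipliers for which all terms vanish. Two different sign vectors can both be optimal only on one of finitely many further hyperplanes. ∎

In particular, the dual almost never certifies an optimum with some $v_i=0$.

Dividing the objective by $h$ replaces $H_x$ by $H_x/h$ and $Y^2$ by $Y^2/h$. We therefore take $h=1$ in the rest of this section and in all proofs.

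Let $\Gamma(t)=2\,\mathbb P(c_1>t)$. This function is log-concave, with $\Gamma(0)=1$ and $\Gamma'(0)=-1$. Also $\Gamma(t)=2-\Gamma(-t)$, and $\Gamma(t)\ge1-|t|$ because the density of $c_1$ is at most $\frac12$. It follows that

$$
1-t-\tfrac12t^2\le\Gamma(t)\le e^{-t}\qquad(t\in\mathbb R).\tag{2}
$$

From now on $x$ is uniform on $\{\pm1\}^n$. Since $x\circ c$ has the law of $c$, Theorem 1 gives

$$
p=\mathbb E_x\Big[\prod_i\Gamma(\mu_i)\cdot\mathbb P\big(d^x\in S(H_x)\big)\Big].\tag{3}
$$

Here, given $x$, the $d_i^x$ are independent, and $d_i^x$ is distributed as $c_i-\mu_i$ conditioned to be nonnegative. By (2), if $\|\mu\|\le\frac14$ then

$$
\prod_i\Gamma(\mu_i)\ge e^{-V-2Y^2-2\|\mu\|^2},\quad\text{and each }d_i^x\text{ has density at most }\frac1{1-\|\mu\|}.\tag{4}
$$

Let $Z(H)$ be the probability that a vector of independent standard exponential variables lies in $S(H)$. The coordinate sections of $S(H)$ are half-lines or empty, and $\Gamma(t+\mu_i)\le e^{-\mu_i}e^{-t}$. Replacing the factors of the product measure in (3) one at a time, we obtain

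$$
p\le\mathbb E_x\big[e^{-V-2Y^2}Z(H_x)\big].\tag{5}
$$

## 3 Positivity criteria

Write $b(\delta)=1/(e^{1/\delta}-1)$. Its derivative $\big(2\delta\sinh\frac1{2\delta}\big)^{-2}$ is increasing, so $b$ is convex, and $b(0+)=0$. The trace in (1) is jointly convex in $(\delta,H^\circ)$. Hence $\mathcal F$ is convex, $\mathcal F(0)=0$, and $\mathcal F(\theta H)\le\theta\mathcal F(H)$ for $0\le\theta\le1$.

In this section $a_i$ is the $i$th column of $H^\circ$ and $\Delta=\mathrm{Diag}(\delta)$. Let $K\succ0$ satisfy $K^\circ=H^\circ$. Delete row and column $i$ of $K$, invert, and pad the result with zeros to get a matrix $R$. Put $\gamma=e_i-Ra_i$ and

$$
s_i(K)=a_i^TRa_i=\max_{z:\,z_i=0}\{2a_i^Tz-z^TKz\}.\tag{6}
$$

These quantities do not depend on $K_{ii}$. By the Schur complement formula, $K$ remains positive definite exactly as long as $K_{ii}>s_i$, and

$$
K^{-1}=R+\frac{\gamma\gamma^T}{K_{ii}-s_i},\qquad a_i^TK^{-1}a_i=\frac{K_{ii}\,s_i}{K_{ii}-s_i}\ge s_i.\tag{7}
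$$

The next proof follows an inverse matrix through random rank-one updates, in the spirit of the barrier arguments of [14, 15].

**Lemma 2.** *If $d_1,\dots,d_n\ge0$ are independent with densities at most $1$, then $\mathbb P(d\in S(H))\ge1-\mathcal F(H)$. Moreover, $Z(H)\ge e^{-\mathcal F(H)}$.*

*Proof.* Take $K_0=\Delta+H^\circ\succ0$. We replace $\delta_i$ by $d_i$ for $i=1,\dots,n$, obtaining matrices $K_1,\dots,K_n$. Step $i$ *succeeds* if

$$
d_i\ge\theta_i:=s_i+b(\delta_i)+H_{ii}^+,\qquad s_i=s_i(K_{i-1}).
$$

We stop at the first failure. A successful step preserves positive definiteness, so $d\in S(H)$ if all steps succeed.

Given the past, the density bound yields

$$
\mathbb E\,\frac{\mathbf 1\{d_i\ge\theta_i\}}{d_i-s_i}\le\int_{b(\delta_i)}^{b(\delta_i)+1}\frac{du}u=\frac1{\delta_i}\le\frac1{\delta_i-s_i}.
$$

By (7), the sequence $K_i^{-1}$, set to zero after a failure, is a supermartingale in the semidefinite order. Therefore $\mathbb E[s_i;\text{ step }i\text{ is reached}]\le a_i^TK_0^{-1}a_i$, and

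$$
\sum_i\mathbb E[\theta_i;\text{ step }i\text{ is reached}]\le\sum_iH_{ii}^++\sum_ib(\delta_i)+\operatorname{tr}(H^\circ K_0^{-1}H^\circ).\tag{8}
$$

Step $i$ fails with conditional probability at most $\theta_i$. Taking the infimum over $\delta$ proves the first claim.

For the second, let $\mathbb Q$ be the law under which $d_i$ equals $\theta_i$ plus a fresh standard exponential variable. Under $\mathbb Q$ every step succeeds and the conditional densities are at most $1$, so (8) still holds. The product exponential density is $e^{-\sum\theta_i}$ times the density of $\mathbb Q$ on the support of the latter. Thus $Z(H)\ge\mathbb E_{\mathbb Q}e^{-\sum\theta_i}$, and Jensen's inequality finishes the proof. ∎

This construction is optimal for every matrix, up to a constant rescaling.

**Theorem 3.** *For every symmetric matrix $H$ of any order,*

$$
e^{-\mathcal F(H)}\le Z(H)\le e^{-\mathcal F(H/16)}.
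$$

*Proof.* Only the upper bound remains. Let $\nu$ be the product exponential law conditioned on $S(H)$. (A different law on a set of this kind is studied in [16].) Expectations in this proof refer to $\nu$.

Almost surely $G=\mathrm{Diag}(d)+H^\circ\succ0$. Given the other coordinates, $d_i$ is a standard exponential variable shifted by $t_i=\max\{H_{ii},s_i(G)\}\ge0$. Put $m_i=\mathbb Et_i=\mathbb Ed_i-1$.

The function $\Phi(\theta)=-\log Z(\theta H)$ is convex, by Prékopa's theorem that marginals of log-concave functions are log-concave [17]. Since $Z(\theta H)=\theta^n\int_{S(H)}e^{-\theta\sum u_i}\,du$, we have $\Phi'(1)=\sum_im_i$. Hence

$$
\sum_im_i\le\Phi(2)-\Phi(1)\le-\log Z(2H).\tag{9}
$$

We now construct a feasible point of (1) from the $m_i$. The inverse of $b$ is $\beta(t)=1/\log(1+1/t)$. It is concave and satisfies $\beta(t)\ge t$, and $1/\beta$ is convex. Fix $\varepsilon>0$ and set $\delta_j=\beta(m_j+\varepsilon)$.

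Let $\mathbb E_j$ denote conditional expectation given $d_1,\dots,d_{j-1}$, and define

$$
w_j=\frac1{d_j+\varepsilon},\qquad \phi_j=\frac{w_j}{\mathbb E_jw_j}.
$$

Then $\mathbb E_j\phi_j=1$, so $\mathbb E\phi_j=1$ and $\mathbb E\phi_j\phi_k=1$ for $j\ne k$. We have $\int_0^\infty e^{-u}(t+u)^{-1}du\ge1/(e\beta(t))$. Two applications of Jensen's inequality therefore give

$$
\mathbb E[d_j\phi_j^2]\le\mathbb E\frac1{\mathbb E_jw_j}\le e\,\mathbb E\,\beta(\mathbb E_jt_j+\varepsilon)\le e\,\delta_j .
$$

For a fixed $y\in\mathbb R^n$, the random vector $z=y\circ\phi$ thus satisfies

$$
\mathbb Ez=y,\qquad 0\le\mathbb E\,z^TGz\le y^T(e\Delta+H^\circ)y.
$$

It follows that $K=4\Delta+H^\circ\succ0$. If $y_i=0$, we may insert $z$ in (6) for $G$ and take expectations. This gives $2a_i^Ty-y^TKy\le m_i$, so $s_i(K)\le m_i\le\delta_i$. By (7), $a_i^TK^{-1}a_i\le\frac43m_i$.

Use this $\delta$ in (1) for $H/4$, note that $H_{ii}^+\le m_i$, and let $\varepsilon\to0$. With (9) we get

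$$
\mathcal F(H/4)\le\big(\tfrac14+1+\tfrac13\big)\sum_im_i\le-2\log Z(2H).
$$

Hence $\mathcal F(H/8)\le-\log Z(2H)$. Replacing $H$ by $H/2$ completes the proof. ∎

The following bound will absorb the factor $e^{-V}$ in (4) and (5).

**Lemma 4.** *Let $k\ge1$ and $\varepsilon_k=\sqrt{k/(e^k-1)}$. For symmetric $H$ and $E$ with $\|E\|\le\varepsilon_k$,*

$$
\mathcal F(H)\ge\operatorname{tr}(EH^\circ)-\|E\|_F^2/k.
$$

*Proof.* Let $T=I-(I-E)^{1/2}$, so that $2T-T^2=E$ and $T^2\preceq E^2$. For $K=\Delta+H^\circ\succ0$,

$$
\operatorname{tr}(H^\circ K^{-1}H^\circ)\ge2\operatorname{tr}(TH^\circ)-\operatorname{tr}(TKT)=\operatorname{tr}(EH^\circ)-\sum_i\delta_i(T^2)_{ii}.
$$

The indices with $\delta_i\le1/k$ contribute at most $\|E\|_F^2/k$ to the last sum. For the others, convexity gives $b(\delta_i)/\delta_i\ge kb(1/k)=\varepsilon_k^2\ge(T^2)_{ii}$. Their contribution is therefore at most $\sum_ib(\delta_i)$. ∎

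## 4 Existence criteria

Define

$$
q(h)=\mathbb E_x\exp\big(-\mathcal F(H_x/h)-Y^2/h\big).
$$

The integrand depends on $x$ only through the scalar $Y$. If $B$ is diagonal, then $H_x=H$ is constant and $q(h)=e^{-\mathcal F(H/h)}$.

We use two standard facts about a symmetric matrix $E$ with zero diagonal, for which $\mathbb E(x^TEx)^2=2\|E\|_F^2$. Bonami's lemma [18] states that $\mathbb E(x^TEx)^4\le81\,(\mathbb E(x^TEx)^2)^2$. The proof of the Hanson–Wright inequality in [19] gives an absolute constant $C_0\ge1$ with

$$
\mathbb Ee^{x^TEx}\le e^{C_0\|E\|_F^2}\quad\text{whenever }\|E\|\le1/C_0.\tag{10}
$$

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for all $n$, all data and all admissible load distributions.*

*(i) For every $h>0$, $\ 1-p(h)\le C\,\big(1-q(h/2)\big)$.*

*(ii) If $h\ge C(\|M\|+\|N\|_F^2)$, then $p(h)\le q(16h)^{1/4}$.*

*(iii) If, in addition to the hypothesis of (ii), $B$ is diagonal and the loads are Laplace, then $p(h)\ge q(h)^2$.*

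*Proof.* (i) Let $X=\mathcal F(2H_x)+2Y^2$ and $\eta=1-\mathbb Ee^{-X}$. Then $\mathbb E\min\{1,X\}\le2\eta$. We may assume that $\eta$ is below a small absolute constant.

Bonami's lemma and the Paley–Zygmund inequality give $\min\{1,\|N\|_F^2\}\le C\,\mathbb E\min\{1,2Y^2\}$. Hence $\|N\|_F^2\le C\eta\le1$.

If $M\ne0$, apply Lemma 4 with $k=2$ and $E=\theta M/\|M\|_F$, where $\theta=\min\{\varepsilon_2,\|M\|_F\}$. This gives

$$
X\ge2\theta^2-2\theta|Y|-\tfrac12\theta^2+2Y^2\ge\theta^2 .\tag{11}
$$

So $\|M\|_F^2\le C\eta$ as well.

Put $\varphi=\min\{1,X+16\|\mu\|^2\}$. We have $\|\mu\|^2\le2\|Mx\|^2+2Y^2\|Nx\|^2$. Separating the cases $|Y|\ge1$ and $|Y|<1$, we find

$$
\varphi\le\min\{1,X\}+32\|Mx\|^2+32\|Nx\|^2 ,
$$

and therefore $\mathbb E\varphi\le C\eta$.

The integrand in (3) is at least $e^{-V}(1-\varphi)$. This is trivial if $\|\mu\|>\frac14$. Otherwise it follows from (4) and from Lemma 2 applied to $2d^x$ and $2H_x$. Finally,

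$$
e^{-V}(1-\varphi)\ge(1-V)(1-\varphi)\ge1-V-\tfrac12V^2-\tfrac32\varphi.
$$

Since $\mathbb EV=0$ and $\mathbb EV^2=2\|M\|_F^2$, we obtain $p\ge1-C\eta$.

(ii) Now let $X=\mathcal F(H_x/16)+Y^2/16$, and put $\kappa=256C_0$. For $C$ large, the hypothesis gives $\kappa\|M\|\le\varepsilon_{64\kappa}$ and $\kappa\|N\|_F^2\le1$. Lemma 4 with $E=\kappa M$ and $k=64\kappa$ yields, for every $x$,

$$
X\ge\frac\kappa{16}\|M\|_F^2-\frac\kappa{16}|Y|\,\|M\|_F\|N\|_F-\frac\kappa{64}\|M\|_F^2+\frac{Y^2}{16}\ge\frac\kappa{32}\|M\|_F^2=8C_0\|M\|_F^2.\tag{12}
$$

By (5), the Cauchy–Schwarz inequality and (10),

$$
p\le(\mathbb Ee^{-2V})^{1/2}(\mathbb Ee^{-2X})^{1/2}\le e^{2C_0\|M\|_F^2}\,q(16)^{1/2}.
$$

By (12), the first factor on the right is at most $q(16)^{-1/4}$.

(iii) For Laplace loads, the identity $|t|=t+2t^-$ turns (3) into

$$
p=Z(H)\ \mathbb E_x\mathbb E_\nu\exp\Big(-V-2\sum_i(d_i+\mu_i)^-\Big).
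$$

Under $\nu$ each $d_i$ is nonnegative with density at most $1$, so $\mathbb E_\nu(d_i+\mu_i)^-\le\mu_i^2/2$. Jensen's inequality gives $p\ge Z(H)e^{-\|M\|_F^2}$. Now use Theorem 3, together with the bound $\|M\|_F^2\le\mathcal F(H)$ from (12). ∎

Part (ii) implies $1-p(h)\ge\frac14(1-q(16h))$, so (i) and (ii) match. Part (iii) shows that $\mathcal F$ also gives the exponent when $p(h)$ is exponentially small.

Some lower bound on $h$ is needed in (ii). Take $n=2$, $B=0$, $H_{ii}=0$ and $H_{12}=-a$, and let $a\to\infty$. Then $q\to0$. But $p\to1$, because for a suitable sign $(a\pm c_1)(a\pm c_2)\ge a^2$ with probability tending to one.

## 5 The limit law

For a symmetric $H$ define

$$
\Lambda(H)=\sum_{i\ne j}H_{ij}^2\log\frac1{|H_{ij}|}.
$$

In this section $n\to\infty$, and $\gamma\in(0,1]$ is fixed.

**Lemma 6.** *Suppose that $\|H^\circ\|=O(n^{-\gamma})$, $\|H^\circ\|_F^2=O(1/\log n)$ and $\sum_iH_{ii}^+\to0$. Let the $d_i$ be independent, and either all standard exponential or all uniform on $[0,1]$. Then*

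$$
\mathbb P(d\in S(H))=e^{-\Lambda(H)}+o(1).
$$

*Proof.* The constraints $d_i\ge H_{ii}$ fail with probability $o(1)$, so we may assume $H=H^\circ$. The hypotheses make $\Lambda(H)$ bounded. Passing to a subsequence, we may assume that it converges to some $\Lambda$. Put

$$
\ell=\log n,\quad Q=\ell^3,\quad r_i^2=n^{-2}+\sum_jH_{ij}^2,\quad \rho_{ij}=\frac{|H_{ij}|}{r_ir_j},\quad \kappa_{ij}=Q\max\{\rho_{ij},Q\}.
$$

Let $u_i=d_i/r_i^2$ and $w_i=\mathbf 1\{u_i\ge1\}/d_i$. We have $\sum_ir_i^2=O(1/\ell)$ and $\max_ir_i=O(n^{-\gamma})$. Moreover,

$$
\mathbb Ew_i\le3\ell,\qquad \mathbb E[w_i^2;\,u_i\ge\kappa]\le\frac1{\kappa r_i^2}.\tag{13}
$$

With probability $1-o(1)$ all $u_i\ge1$. In that case $d\in S(H)$ exactly when the matrix $T_{ij}=H_{ij}\sqrt{w_iw_j}$ has $\lambda_{\min}(T)\ge-1$.

*Step 1: decomposition.* Call an endpoint of the pair $ij$ *high* if its $u$-value is at least $\kappa_{ij}$, and *low* otherwise. Write

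$$
T=T^{\rm hi}+U+U^T+T^{\rm lo}.
$$

Here $T^{\rm hi}$ keeps the entries with two high endpoints, $T^{\rm lo}$ those with two low endpoints, and $U$ those with low row index and high column index.

If $\rho_{ij}>Q$, then $\mathbb P(u_i<\kappa_{ij}/Q^2,\ u_j<\kappa_{ij})\le H_{ij}^2$. If $\rho_{ij}\le Q$, then $\kappa_{ij}/Q^2=1$. So with probability $1-o(1)$, every nonzero entry of $T^{\rm lo}$ has $u_i,u_j\in[\kappa_{ij}/Q^2,\kappa_{ij})$. The expected sum of squares of such entries is at most $(2\log Q)^2\|H\|_F^2=o(1)$. Hence $\|T^{\rm lo}\|\to0$ in probability.

*Step 2: products.* Split $H=H'+H''$, where $H''$ holds the entries with $\rho_{ij}>Q$. Write $|\cdot|$ for the entrywise absolute value. Since $\sum_j|H''_{ij}|r_j\le r_i/Q$, the Schur test gives $\||H''|\|\le1/Q$. Consequently $\|H'\|\le2/Q$ for large $n$.

Let $(X,\tilde X)$ be one of $(T^{\rm hi},T^{\rm hi})$, $(U,U)$ and $(U,U^T)$. For $i\ne k$, the terms of $(X\tilde X^T)_{ik}=\sum_jX_{ij}\tilde X_{kj}$ are independent given $d_i$ and $d_k$, and each vanishes unless $u_j\ge Q^2$. By (13), the conditional variance is at most

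$$
w_iw_k\sum_j\frac{H_{ij}^2H_{kj}^2}{Q^2r_j^2}.
$$

All entries of $H'$ have the same cutoff $Q^2$. So the conditional mean has absolute value at most

$$
\sqrt{w_iw_k}\,\Big(|H'LH'|+3\ell\,|H''|\,|H|+3\ell\,|H|\,|H''|\Big)_{ik},
$$

where $L$ is a deterministic diagonal matrix with entries in $[0,3\ell]$. The matrix in parentheses has Frobenius norm $O(\ell/Q)$. Summing over $i\ne k$ gives $\mathbb E\|(X\tilde X^T)^\circ\|_F^2=O(\ell^4/Q^2)=o(1)$.

The diagonal of $U^2$ is zero. For the diagonal of $(T^{\rm hi})^2$, (13) gives

$$
\mathbb E\sum_i\Big(\sum_j(T^{\rm hi}_{ij})^2\Big)^2\le\sum_i\frac{(3\ell r_i^2)^2}{Q^2r_i^2}+\sum_{i,j}\frac{H_{ij}^4}{r_i^2r_j^2\kappa_{ij}^2}=o(1).
$$

Thus $\|T^{\rm hi}\|$, $\|U^2\|$ and $\|(UU^T)^\circ\|$ tend to zero in probability. In particular,

$$
\|U\|^2=\max_iw_iR_i+o_{\mathbb P}(1),\qquad R_i=\sum_jg_{ij},\qquad g_{ij}=H_{ij}^2w_j\mathbf 1\{u_j\ge\kappa_{ij}\}.
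$$

*Step 3: the least eigenvalue.* The Gram matrix of the block row $[U\ \ U^T]$ shows that $\|UU^T+U^TU\|\le\|U\|^2+\|U^2\|$. Hence $\|U+U^T\|^2\le\|U\|^2+3\|U^2\|$.

Conversely, suppose $\|U\|\ge\frac12$. Take unit vectors with $Uz=\|U\|y$ and $U^Ty=\|U\|z$. Then $Uy$, $U^Tz$ and $y^Tz$ are all $O(\|U^2\|)$, and

$$
(U+U^T)(y-z)=-\|U\|(y-z)+O(\|U^2\|).
$$

Let $\mathcal E_\theta$ be the event that $d_i\ge\theta R_i$ for all $i$. For each fixed $\varepsilon\in(0,1)$ we conclude that

$$
\mathbb P(\mathcal E_{1+\varepsilon})-o(1)\le\mathbb P(d\in S(H))\le\mathbb P(\mathcal E_{1-\varepsilon})+o(1).
$$

It remains to prove that $\mathbb P(\mathcal E_\theta)\to e^{-\theta\Lambda}$ for each fixed $\theta>0$.

*Step 4: the intensity.* Since $r_j^2\kappa_{ij}\le Q^2r_j=o(1)$, we have $\mathbb Eg_{ij}=H_{ij}^2\big(\log\frac1{r_j^2\kappa_{ij}}+O(1)\big)$. Symmetrizing in $i$ and $j$ gives

$$
\sum_i\mathbb ER_i=\Lambda(H)-\sum_{i\ne j}H_{ij}^2\log\frac{\kappa_{ij}}{\rho_{ij}}+o(1).
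$$

Here $0\le\log(\kappa_{ij}/\rho_{ij})\le2\log Q+1/\rho_{ij}$ and $\sum|H_{ij}|r_ir_j\le\|H\|_F\sum r_i^2$. So the subtracted sum is $o(1)$.

The variables $\sum_ig_{ij}$, $j=1,\dots,n$, are independent and lie in $[0,Q^{-2}]$. Therefore $\sum_iR_i\to\Lambda$ in $L^2$. In the same way, $\mathbb ER_i^2\le(3\ell r_i^2+Q^{-2})\,\mathbb ER_i$, so $\sum_i\mathbb ER_i^2\to0$.

*Step 5: Poisson approximation.* We follow Chen's method [20]. Put

$$
\tau_i=\theta R_i,\qquad\tau_i^k=\tau_i-\theta g_{ik},\qquad I_i=\mathbf 1\{d_i<\tau_i\},\qquad J_{ki}=\mathbf 1\{\tau_k^i\le d_k<\tau_k\}.
$$

Let $\mathcal N=\sum_iI_i$ and $\mathcal N_i=\mathcal N-I_i-\sum_{k\ne i}J_{ki}$. Neither $\tau_i$ nor $\mathcal N_i$ depends on $d_i$. Given all variables except $d_k$, the mean of $J_{ki}$ is at most $\theta g_{ki}$. This bound depends only on $d_i$ and has expectation at most $3\theta\ell H_{ik}^2$.

Suppose $I_iJ_{ki}=1$. Then $u_i\ge\kappa_{ik}$, which implies $g_{ik}\le d_i/Q^2$. For large $n$ it follows that $\tau_i^k\ge d_i/2\ge Q^2r_i^2/2$. The event $\tau_i^k\ge Q^2r_i^2/2$ does not involve $d_i$ or $d_k$, and by Markov's inequality it has probability $O(\ell/Q^2)$. Using also $g_{ik}\le Q^{-2}$, we obtain

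$$
\mathbb EI_iJ_{ki}=O(\ell^2Q^{-2})H_{ik}^2,\qquad \mathbb E\tau_iJ_{ki}=O(\ell^2r_i^2+\ell Q^{-2})H_{ik}^2,\qquad \mathbb E\tau_iI_i\le\mathbb E\tau_i^2 .
$$

Each of these sums to $o(1)$. Also, the conditional mean of $I_i$ given the other variables differs from $\tau_i$ by at most $\tau_i^2$. Hence, for every bounded function $\chi$,

$$
\begin{aligned}
\mathbb E[\mathcal N\chi(\mathcal N-1)]&=\sum_i\mathbb E[I_i\chi(\mathcal N_i)]+o(1)=\sum_i\mathbb E[\tau_i\chi(\mathcal N_i)]+o(1)\\
&=\mathbb E\Big[\chi(\mathcal N)\sum_i\tau_i\Big]+o(1)=\theta\Lambda\,\mathbb E\chi(\mathcal N)+o(1).
\end{aligned}
$$

The variables $\mathcal N$ have bounded means, so they are tight. Every limit law $\pi$ satisfies $(m+1)\pi_{m+1}=\theta\Lambda\pi_m$, and is therefore Poisson with mean $\theta\Lambda$. Since $\mathcal E_\theta=\{\mathcal N=0\}$, the proof is complete. ∎

**Theorem 7.** *Consider a sequence of instances with*

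$$
\|M\|+\|N\|\,\|N\|_F=O(hn^{-\gamma}),\qquad \|M\|_F+\|N\|_F^2=O\Big(\frac h{\sqrt{\log n}}\Big),\qquad \mathbb E_x\sum_i(H_x)_{ii}^+=o(h).
$$

*For every admissible load distribution,*

$$
p(h)=\mathbb E_x\,e^{-\Lambda(H_x/h)}+o(1).
$$

*Proof.* There are $\varepsilon_n\to0$ such that, with probability $1-o(1)$, each of $|V|$, $|Y|$, $\|\mu\|$ and $\sum_i(H_x)^+_{ii}$ is at most $\varepsilon_n$. Fix $k$ and require also $|Y|\le k\|N\|_F$, which fails with probability at most $k^{-2}$. Lemma 6 applies along every sequence of such $x$, and hence uniformly in them.

By (10), $e^{-V}$ is bounded in $L^2$, so $e^{-V}\to1$ in $L^1$. Then (5) and the exponential case of Lemma 6 give $p\le\mathbb E_xe^{-\Lambda(H_x)}+k^{-2}+o(1)$.

For the same $x$, (4) shows that the product in (3) is at least $1-o(1)$. It also shows that $d_i^x/(1-\varepsilon_n)$ stochastically dominates a uniform variable on $[0,1]$. The uniform case of Lemma 6, applied to $H_x/(1-\varepsilon_n)$, gives $p\ge\mathbb E_xe^{-\Lambda(H_x)}-k^{-2}-o(1)$. Let $k\to\infty$. ∎

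## 6 Application to the fixed cost quadratic problem

The term $\sum_iH_{ii}^+$ in (1) reflects the inability of $\Pi$ to certify a coordinate with $|x_i|<1$. We show that this term can be removed in the setting of [3], where $B=0$. Here $f$ is arbitrary, $M=A^\circ$, and we drop the constant $\alpha^2/2$. Put

$$
g_i(s)=\tfrac12A_{ii}s^2+\min\{-f_iv:\ v\in\{0,1\},\ v\ge|s|\}.
$$

For $y\in\mathbb R^n$ and $G=\mathrm{Diag}(d)+M\succ0$, define

$$
\widehat\Pi(d,y)=-\tfrac12y^TG^{-1}y+\sum_i\min_{|s|\le1}\{g_i(s)-\tfrac12d_is^2-(c_i-y_i)s\}.
$$

This concave function is a lower bound on $\min P$, since $\frac12x^TGx-y^Tx\ge-\frac12y^TG^{-1}y$. It is a Lagrangian form of the perspective relaxation with an optimized diagonal [21, 22].

**Theorem 8.** *Let $B=0$ and let the loads be Gaussian. For all $A$ and $f$,*

$$
\mathbb P\big(\sup\widehat\Pi=\min P\big)\ge1-C\,\mathcal F(2A^\circ/h).
$$

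*Proof.* First restrict the coordinates of $x$, and the variable $s$ in $\widehat\Pi$, to the multiples of $1/L$ in $[-1,1]$, for an integer $L$. Let $\psi_i(t)$ minimize $g_i(s)-ts$ on this grid. This is a nondecreasing step function of total variation $2$, and it is odd away from its jumps.

Let $d_i(t)$ be the largest $d\in[0,1]$ such that $d\,|\psi_i(t')-\psi_i(t)|\le|t'-t|$ for all $t'$. By the rising sun lemma, applied on each side, the set $\{t:d_i(t)<a\}$ has length at most $4a$ for $a\le1$.

Fix a point $t_i$ that is not a jump, and put $x_i=\psi_i(t_i)$ and $d_i=d_i(t_i)>0$. The convex function $\Psi(t)=\max_s\{ts-g_i(s)\}$ has derivative $\psi_i$ almost everywhere. Hence $\Psi(t)\le\Psi(t_i)+x_i(t-t_i)+(t-t_i)^2/(2d_i)$. Taking $t=t_i+d_i(s-x_i)$ in the inequality $g_i(s)\ge ts-\Psi(t)$ gives, for all grid points $s$,

$$
g_i(s)-t_is\ge g_i(x_i)-t_ix_i+\tfrac12d_i(s-x_i)^2.\tag{14}
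$$

Let $\mathcal T$ be the set of such vectors $t$ for which $G\succ0$. For $t\in\mathcal T$ put $c=t+Mx$ and $y=Gx$. By (14), each inner minimum in $\widehat\Pi(d,y)$ is attained at $x_i$. So the grid problem with load $c$ has zero gap, and $x$ is its unique minimizer. The map $t\mapsto c$ is therefore injective on $\mathcal T$. It is also a piecewise translation.

Give $t$ the law of the loads, whose variance is $2/\pi$. The image of $\mathcal T$ then has probability

$$
\mathbb E\Big[\mathbf 1_{\mathcal T}\exp\big(-\tfrac\pi2t^TMx-\tfrac\pi4\|Mx\|^2\big)\Big].
$$

The pairs $(t_i,x_i)$ are independent and centered. Thus $t^TMx$ has mean zero and variance at most $2\|M\|_F^2$, and $\mathbb E\|Mx\|^2\le\|M\|_F^2$. By $e^{-a}\ge1-a$ and the Cauchy–Schwarz inequality, the displayed probability is at least $1-C\big(\mathbb P(t\notin\mathcal T)+\|M\|_F^2\big)$.

Each $2d_i(t_i)$ stochastically dominates a uniform variable on $[0,1]$. Since the boundary of $S(2M)$ has measure zero, Lemma 2 gives $\mathbb P(t\notin\mathcal T)\le\mathcal F(2M)$. By (11) with $Y=0$, $\min\{1,\|M\|_F^2\}\le C\mathcal F(2M)$. So the image of $\mathcal T$ has probability at least $1-C\mathcal F(2M)$, for every $L$.

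With at least this probability, $c$ lies in the image for infinitely many $L$. The corresponding $d$ and $y$ are bounded, so removing the grid lowers $\widehat\Pi(d,y)$ by $O(1/L)$. Removing the grid does not raise $\min P$. Letting $L\to\infty$ proves the theorem. ∎

## 7 Examples

Throughout this section $B$ is diagonal. If $\lambda_k$ are the eigenvalues of $H^\circ$, a constant vector in (1) gives

$$
\mathcal F(H)\le\sum_iH_{ii}^++\inf_{\delta>-\lambda_{\min}}\Big\{n\,b(\delta)+\sum_k\frac{\lambda_k^2}{\delta+\lambda_k}\Big\}.\tag{15}
$$

By convexity, equality holds if a transitive group of permutations preserves $H^\circ$.

**Example 1 (decoupled problems).** If $A$ is also diagonal, Theorem 1 says that the gap vanishes exactly when $|c_i|\ge H_{ii}$ for all $i$, up to a null set. For $f<0$, the sufficient condition of [4, Theorem 7] is thus almost surely necessary. A large norm $\|c\|$ alone cannot guarantee zero gap.

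In the remaining examples all $H_{ii}\le0$.

**Example 2 (signed graphs).** Let $H^\circ$ have $m\ge1$ nonzero entries, each equal to $\pm1$, and suppose $\|H^\circ\|=O(n^{-\gamma}\sqrt m)$. Theorem 7 gives, for fixed $\theta>0$,

$$
p\Big(\theta\sqrt{\tfrac12m\log m}\Big)\to e^{-1/\theta^2}.
$$

This covers all graphs of bounded degree without isolated vertices, with arbitrary signs. Their threshold is of order $\sqrt{n\log n}$. By comparison, the condition of [6] applied to $H^\circ$ reads $\min_id_i\ge-\lambda_{\min}(H^\circ)$. By the argument for (5), loads of size $1\ll h\ll n$ satisfy it with probability tending to zero.

**Example 3 (the complete graph).** The threshold depends on the signs of the couplings.

- If all couplings equal $+1$, then (15) with $\delta=1/(2\log n)$ gives $p\to1$ for $h\gg n$. Theorem 5(ii) and (12) keep $p$ bounded away from $1$ when $h$ is a large fixed multiple of $n$. The threshold is of order $n$.
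- If the signs are independent and uniform, then $\|H^\circ\|=O(\sqrt n)$ with high probability, and Example 2 applies. The threshold is of order $n\sqrt{\log n}$.
- If all couplings equal $-1$, then (15) gives $p\to1$ for $h\ge8n\log n$. Its equality case gives $\mathcal F(H/16h)\ge ne^{-16h/(n-1)}$, so $p\to0$ for $Cn\le h\le\frac1{32}n\log n$. The threshold is of order $n\log n$.

**Example 4 (loads of fixed size).** Take a cycle with unit couplings and let $h$ be a large constant. In (15), applied to $H/h$, the choice $\delta=1/(2\log h)$ gives $O(nh^{-2}\log h)$. Considering $\delta\ge1/\log h$ and $\delta<1/\log h$ separately gives a matching lower bound. For Laplace loads, Theorem 5 yields

$$
p(h)=\exp\big(-\Theta(nh^{-2}\log h)\big).
$$

Success on small random instances, as observed in [4], is therefore compatible with exponentially rare success in high dimension.

## 8 Conclusions and further work

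For centered random loads, the convex functional $\mathcal F$ determines the probability that the canonical dual of $(\mathcal P_b)$ has zero gap, up to absolute constants and without structural assumptions on the matrices. When the spectrum is spread out, the limiting probability is explicit and depends on the load distribution only through its density at zero.

Three questions remain open here. The first is the extension to loads with arbitrary means. The second is the exact limit when a few large eigenvalues are present. The third is whether Theorem 8 persists in the presence of the double-well term.
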